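# Jackknife Model Averaging for Quantile Regressions: A Sharp Limit on the Number of Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Su (2015) show that jackknife model averaging (JMA) of $M$ quantile regressions with at most $k$ regressors is asymptotically optimal when $k^4(\log n)^4=o(n)$ and $M$ grows at a suitable polynomial rate. We study how far these restrictions can be relaxed. For IID data and possibly misspecified models, we prove a finite-sample oracle inequality under moment bounds and a local lower bound on the conditional density. With sub-Gaussian regressors, it yields optimality if $M$ is polynomial in $n$ and $k(\log n)^{3/2}=o(n)$. It also yields optimality if $k^{3/2}\log n=o(n)$ and $\log M=o(n/\sqrt k)$. If in addition the regressors are sign-symmetric, the density bound is uniform, and $n^a\le k\le n^{2/3-a}$ for some $a>0$, then $\log M=o(n\sqrt{\log n/k})$ suffices. This order cannot be improved. We construct median regressions that satisfy all these assumptions, with $\log M$ a constant multiple of $n\sqrt{\log n/k}$, in which the prediction error of JMA exceeds that of the best single model by at least 30% with probability tending to one. The leave-one-out step causes the failure: weights that minimize the in-sample loss are optimal in the same example.

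**JEL Classification:** C51, C52

**Key Words:** Final prediction error; High dimensionality; Leave-one-out cross-validation; Model averaging; Oracle inequality; Quantile regression

## 1 Introduction

A forecaster with many potential predictors can form far more regressions than there are observations. Model averaging combines these regressions with data-driven weights, and its usual justification is that the weights predict asymptotically as well as the best infeasible ones. Such results always restrict the number and size of the models. It is useful to know which restrictions belong to the method and which belong only to the proofs.

Following Hansen (2007), Hansen and Racine (2012) choose least squares weights by leave-one-out cross-validation, a method known as jackknife model averaging (JMA). Lu and Su (2015) carry JMA over to the quantile regression (QR) of Koenker and Bassett (1978). Let $n$ be the sample size, $M$ the number of models and $k$ the largest dimension. When their eigenvalue bounds are held fixed, their main result (Theorem 3.3) establishes optimality for the final prediction error (FPE) under
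$$k^4(\log n)^4=o(n),\qquad Mk^2(\log M)^4=o(n^3).\tag{1.1}$$
Wang et al. (2023) add a screening step for high-dimensional regressors, with fewer models than observations. Lee and Shin (2023) study complete subset averaging, and Yu et al. (2024) treat general losses.

A second line of work uses $J$-fold cross-validation. Xu et al. (2023) and Gu et al. (2025) prove optimality for the excess FPE, from which the irreducible error has been removed. The closest result on the number of models is due to Wan et al. (2025), whose $J$-fold theory covers Lipschitz losses and allows $M$ to grow exponentially. With a fixed number of folds, one can condition on the training sample of each fold. This device is not available for the jackknife, whose $n$ training samples overlap almost completely.

In this paper we study the original JMA estimator and obtain three results. All assume IID data, moment bounds on the standardized regressors, and a local lower bound on the conditional density.

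First, we prove an oracle inequality. With sub-Gaussian regressors, the FPE of JMA exceeds that of the best weights by $O_P(r_n)$ whenever
$$r_n=\sqrt{\frac{\log M}{n}}+\sqrt{k\wedge\log M}\;\frac{k\log(en/k)+\log M}{n}\longrightarrow0.\tag{1.2}$$
This admits every $k=o(n)$ when $M$ is bounded. It admits $\log M=o(n/\sqrt k)$ when $k^{3/2}\log n=o(n)$. A version with eight moments relaxes both conditions in (1.1).

Second, suppose also that the regressors are sign-symmetric, that the density bound is uniform, and that $n^a\le k\le n^{2/3-a}$. Then JMA remains optimal whenever $\log M=o(n\sqrt{\log n/k})$.

Third, this order is exact. At a constant multiple of it, JMA can fail for median regressions that satisfy the same assumptions. The threshold is polynomially smaller than $n$, although weights chosen by in-sample fit are optimal for all $\log M=o(n)$ in this range of $k$. We know of no earlier necessary condition on $M$ for quantile JMA.

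The failure arises because the QR objective is piecewise linear and may be flat on a small box. Deleting an observation tilts the objective and sends the minimizer to a corner of the box. The coefficients move by only $O(k^{-1/2})$, but the fitted value at the deleted point moves by a constant, in a direction that reveals the sign of the deleted response. The event is rare, yet it occurs for some model once $M$ passes the threshold. That leave-one-out estimates can be upset by ties is familiar from majority rules (Kohavi, 1995; Kearns and Ron, 1999). Our example has continuous responses and well-identified models.

The upper bounds draw on three known ideas. We obtain curvature by counting observations, as in the small-ball method of Koltchinskii and Mendelson (2015). We compare the deletion of one observation with the deletion of a block, in the spirit of Feldman and Vondrák (2019) and Bousquet et al. (2020). The last logarithmic factor comes from Talagrand's minoration for Rademacher processes.

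Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendices A–D contain the proofs.

NOTATION. For a vector $v$, we write $|v|$, $|v|_1$ and $|v|_\infty$ for its Euclidean, $\ell_1$ and maximum norms. For a random variable or vector $V$, $\|V\|_p=(E|V|^p)^{1/p}$. We write $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$, and $\#A$ for the size of a set $A$. Limits are taken as $n\to\infty$, and the distribution of the data may depend on $n$.

## 2 Quantile regression model averaging

### 2.1 The candidate models

We observe $\mathcal D_n=\{(y_i,\mathbf x_i)\}_{i=1}^n$, where $y_i$ is a scalar and $\mathbf x_i$ is a countable list of regressors. Let $(y,\mathbf x)$ be a new observation. Fix $\tau\in(0,1)$, let $\mu$ be the conditional $\tau$th quantile of $y$ given $\mathbf x$, and put $\varepsilon=y-\mu$. No form is imposed on $\mu$.

Model $m\in\{1,\dots,M\}$ uses a subvector $\mathbf x_{(m)}$ of dimension $k_m$. Throughout, $M\ge2$ and $k=\max_mk_m\le n$. With $\rho_\tau(e)=e(\tau-\mathbf 1\{e\le0\})$, the QR estimator is
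$$\hat\Theta_{(m)}\in\arg\min_\Theta\sum_{i=1}^n\rho_\tau(y_i-\mathbf x_{i(m)}'\Theta).$$
Let $\hat\Theta_{i(m)}$ be the estimator computed without observation $i$. Ties may be broken by any measurable rule that uses only the retained observations.

### 2.2 Jackknife weighting

Let $\mathcal W$ be the unit simplex in $\mathbb R^M$. The JMA weight vector $\hat{\mathbf w}$ is any minimizer over $\mathcal W$ of
$$CV_n(\mathbf w)=\frac1n\sum_{i=1}^n\rho_\tau\Big(y_i-\sum_{m}w_m\mathbf x_{i(m)}'\hat\Theta_{i(m)}\Big).$$
For comparison, let $Q_n(\mathbf w)$ be the same expression with $\hat\Theta_{(m)}$ in place of $\hat\Theta_{i(m)}$, and let $\tilde{\mathbf w}$ minimize $Q_n$. Weights are evaluated by
$$FPE_n(\mathbf w)=E\Big[\rho_\tau\Big(y-\sum_mw_m\mathbf x_{(m)}'\hat\Theta_{(m)}\Big)\,\Big|\,\mathcal D_n\Big].$$
Define the regret $\mathcal R_n(\mathbf w)=FPE_n(\mathbf w)-\inf_{\mathcal W}FPE_n$ and the oracle excess error $\xi_n=\inf_{\mathcal W}FPE_n-E\rho_\tau(\varepsilon)\ge0$.

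The optimality property of Lu and Su (2015) is
$$\frac{FPE_n(\hat{\mathbf w})}{\inf_{\mathcal W}FPE_n}\xrightarrow{p}1.\tag{2.1}$$
It follows from $\mathcal R_n(\hat{\mathbf w})=o_P(1)$ whenever $\liminf E\rho_\tau(\varepsilon)>0$. The stronger property for the excess error is
$$\frac{FPE_n(\hat{\mathbf w})-E\rho_\tau(\varepsilon)}{\xi_n}\xrightarrow{p}1.\tag{2.2}$$

## 3 Asymptotic Optimality

We first control the leave-one-out estimators, then derive the oracle inequality, and finally locate the limit on $M$.

### 3.1 Properties of $\hat\Theta_{(m)}$ and $\hat\Theta_{i(m)}$

Let $\Sigma_{(m)}=E[\mathbf x_{(m)}\mathbf x_{(m)}']$, and let $\mathbf z_{(m)}$ be a nonsingular linear transformation of $\mathbf x_{(m)}$ with $E[\mathbf z_{(m)}\mathbf z_{(m)}']=I_{k_m}$. The following assumptions hold for every $m$, with constants $K\ge1$, $c_0\in(0,1]$ and $s_0>0$ that do not depend on $m$ or $n$.

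**Assumption A.1.** The observations are IID, $E|y|<\infty$, and $\Sigma_{(m)}$ is finite and nonsingular. A minimizer $\Theta^*_{(m)}$ of $E\rho_\tau(y-\mathbf x_{(m)}'\Theta)$ satisfies $\|\mathbf x_{(m)}'\Theta^*_{(m)}\|_2\le K$.

**Assumption A.2($p$).** For all unit vectors $u$ and all finite $r\in[2,p]$, $\|u'\mathbf z_{(m)}\|_r\le K\sqrt r$.

**Assumption A.3.** Given $\mathbf x_{(m)}$, $y$ has a density $f_m(\cdot|\mathbf x_{(m)})$. There is a function $g_m$ with values in $[0,1]$ such that
$$f_m(\mathbf x_{(m)}'\Theta^*_{(m)}+s\,|\,\mathbf x_{(m)})\ge g_m(\mathbf x_{(m)})\quad\text{for }|s|\le s_0,$$
and the smallest eigenvalue of $E[g_m(\mathbf x_{(m)})\mathbf z_{(m)}\mathbf z_{(m)}']$ is at least $c_0$.

A.2($\infty$) says that the regressors are sub-Gaussian. A.3 is a neighborhood version of the usual nonsingularity of the QR Hessian. It allows misspecification and heteroskedasticity, and the density need not be bounded or continuous.

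These assumptions do not literally nest those of Lu and Su (2015). We bound moments of all linear combinations rather than of single regressors, and we bound the density on a fixed window. On the other hand, we place no restriction on the condition number of $\Sigma_{(m)}$.

For an even integer $p\ge4$ and $\delta\in(0,1)$, put
$$\lambda=(M/\delta)^{1/p},\qquad L=k\log(en/k)+p+\log(M/\delta).$$
The average effect of deletion on the fitted values of model $m$ is
$$\Delta_m=\frac1n\sum_{i=1}^n\big|\mathbf x_{i(m)}'(\hat\Theta_{i(m)}-\hat\Theta_{(m)})\big|.$$

**Theorem 3.1** *Suppose A.1, A.2($p$) and A.3 hold. There are constants $c,C>0$, depending only on $(K,c_0,s_0)$, such that if $\lambda^2L\le cn$, then with probability at least $1-4\delta$:*

*(i) $\max_m|\Sigma_{(m)}^{1/2}(\hat\Theta_{(m)}-\Theta^*_{(m)})|\le C\lambda\sqrt{L/n}$;*

*(ii) $\max_m\Delta_m\le C\lambda^2\sqrt{k\wedge p}\;L/n$.*

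Part (ii) is the main step. For fixed $M$ and $p$, the bound has order $k/n$ up to a logarithm. Comparing both estimators with $\Theta^*_{(m)}$ and applying the Cauchy–Schwarz inequality gives only order $k/\sqrt n$.

### 3.2 Asymptotic optimality of jackknife model averaging

**Theorem 3.2** *Under the conditions of Theorem 3.1, with probability at least $1-5\delta$,*
$$\mathcal R_n(\hat{\mathbf w})\le C\Big\{\lambda\sqrt{\frac pn}+\lambda^2\sqrt{k\wedge p}\,\frac Ln\Big\},\qquad 
\mathcal R_n(\tilde{\mathbf w})\le C\Big\{\lambda\sqrt{\frac pn}+\lambda^2\frac Ln\Big\}.$$

**Corollary 3.3** *Suppose A.1 and A.3 hold, together with one of the following:*

*(i) A.2($\infty$) holds and $r_n$ is given by (1.2);*

*(ii) A.2($p$) holds for a fixed even $p\ge4$, and $r_n=M^{1/p}n^{-1/2}+M^{2/p}k\log(en/k)/n$.*

*If $r_n\to0$, then $\mathcal R_n(\hat{\mathbf w})=O_P(r_n)$. In that case (2.1) holds if $\liminf E\rho_\tau(\varepsilon)>0$, and (2.2) holds if $r_n/\xi_n\xrightarrow p0$.*

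With $p=8$, case (ii) requires $M\{k\log(en/k)\}^4=o(n^4)$, which is implied by (1.1) and is much weaker. In case (i), each of the following gives $r_n\to0$.

| Dimension | Number of models |
|---|---|
| $k=o(n)$ | $M$ bounded |
| $k(\log n)^{3/2}=o(n)$ | $M$ polynomial in $n$ |
| $k^{3/2}\log n=o(n)$ | $\log M=o(n/\sqrt k)$ |
| $k\ge n^{2/3}$ | $\log M=o\big(n^2/(k\log n)^2\big)$ |

The first term in (1.2) is the familiar rate of convex aggregation over a large dictionary (Tsybakov, 2003). For polynomial $M$, case (i) gives (2.2) as soon as $\xi_n$ dominates $\sqrt{\log n/n}+k(\log n)^{3/2}/n$. The corresponding $J$-fold conditions of Gu et al. (2025) and Wan et al. (2025) are stated at the pseudo-true parameters. They require the oracle excess error to dominate the estimation error of the candidates, which is of order $\sqrt{k/n}$ or more for unrestricted fits.

### 3.3 The limit on the number of models

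When $\log M\ge k$, the bound for $\hat{\mathbf w}$ in Theorem 3.2 carries a factor $\sqrt k$ that is absent from the bound for $\tilde{\mathbf w}$. We now show that this factor can be reduced to $\sqrt{k/\log n}$ for symmetric designs, and that the resulting condition on $M$ is necessary.

**Assumption A.4.** (i) For some choice of $\mathbf z_{(m)}$, its distribution is unchanged when the sign of any one coordinate other than the first is reversed. (ii) A.3 holds with $g_m=c_0\mathbf 1\{\mathbf x_{(m)}\ne0\}$.

Part (i) covers an intercept together with Gaussian regressors, or with independent symmetric ones. Part (ii) holds, for example, when $y$ and the nonconstant regressors are jointly normal with conditional variances bounded away from zero and infinity.

**Theorem 3.4** *Suppose A.1, A.2($\infty$), A.3 and A.4 hold, and $n^a\le k\le n^{2/3-a}$ for a fixed $a>0$. If*
$$\log M=o\Big(n\sqrt{\frac{\log n}{k}}\Big),\tag{3.1}$$
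*then $\mathcal R_n(\hat{\mathbf w})=o_P(1)$. Hence (2.1) holds if $\liminf E\rho_\tau(\varepsilon)>0$.*

Let $\mathbf w^{(m)}$ be the weight vector that selects model $m$.

**Theorem 3.5** *Let $\tau=1/2$. There is an absolute constant $C_0$ with the following property. Suppose $k/\log n\to\infty$, $k\log n=o(n)$, and*
$$\log M\ge C_0\Big\{n\sqrt{\frac{\log n}{k}}+k\log n\Big\}.\tag{3.2}$$
*Then for all large $n$ there are a distribution and $M$ models of maximal dimension $k$ that satisfy A.1, A.2($\infty$), A.3 and A.4 with absolute constants, such that $\liminf E\rho_\tau(\varepsilon)>0$ and, however ties are broken,*
$$P\Big(FPE_n(\hat{\mathbf w})\ge1.3\min_mFPE_n(\mathbf w^{(m)})\Big)\to1.$$
*If also $\log M=o(n)$, then $\mathcal R_n(\tilde{\mathbf w})=o_P(1)$. If $k^2=O(n)$, the conditional density of $y$ given $\mathbf x$ is uniformly bounded.*

For $n^a\le k\le n^{2/3-a}$, the first term in (3.2) dominates. Theorems 3.4 and 3.5 therefore identify $n\sqrt{\log n/k}$ as the exact order of the threshold for $\log M$ under A.1–A.4. Without A.4, Corollary 3.3(i) determines the threshold to within a factor $\sqrt{\log n}$, provided $k/\log n\to\infty$ and $k^{3/2}\log n=o(n)$. For example, if $k\asymp n^{1/2}$, JMA is optimal under A.1–A.3 with sub-Gaussian regressors when $\log M=o(n^{3/4})$, and it can fail when $\log M$ has order $n^{3/4}\sqrt{\log n}$.

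## 4 Concluding Remarks

Quantile JMA tolerates much larger models, and many more of them, than (1.1) suggests. It nevertheless has a limit on the number of models that comes from the leave-one-out step itself. We have found the order of that limit for sign-symmetric sub-Gaussian designs with a uniform density bound and $n^a\le k\le n^{2/3-a}$.

Two qualifications apply. Theorem 3.5 is a worst-case statement for the median, and a particular design may allow more models. Also, our bounds do not match for dimensions well above $n^{2/3}$. There the sufficient condition is the last row of the table, while Theorem 3.5, applied with dimension $\lceil n^{2/3}(\log n)^{-1/3}\rceil$, gives failure at $\log M$ of order $(n\log n)^{2/3}$.

## APPENDIX

In Appendices A–C, $C$ denotes constants that depend only on $(K,c_0,s_0)$, and in Appendix C also on $a$. The $\sigma_j$ are independent random signs, independent of the data. We write $P$ and $P_n$ for the population and empirical distributions. We use three published results.

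**(T1) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $V_j$ be IID, let $\phi(V,\cdot)$ be 1-Lipschitz with $\phi(V,0)=0$, and let $p\ge1$. For a class $\mathcal F$ of functions,
$$\Big\|\sup_{f\in\mathcal F}\Big|\sum_j\{\phi(V_j,f(V_j))-E\phi(V_j,f(V_j))\}\Big|\Big\|_p\le4\Big\|\sup_{f\in\mathcal F}\Big|\sum_j\sigma_jf(V_j)\Big|\Big\|_p.$$

**(T2) Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets picks out at most $N$ subsets from any $2n$ points. With probability at least $1-\delta$, every set $D$ in the class satisfies
$$P(D)\le2P_n(D)+4\log(4N/\delta)/n.$$
If each set is a fixed Boolean combination of $j$ half-spaces in dimension at most $k+1$, Sauer's lemma gives $\log N\le Cjk\log(en/k)$.

**(T3) Minoration for Rademacher processes** (Ledoux and Talagrand, 1991, Theorem 4.15). For a finite $T\subset\mathbb R^d$, let $b(T)=E\max_{v\in T}|\sum_l\sigma_lv_l|$. There is an absolute constant $\kappa$ such that, for every $\varrho>0$, $T$ is covered by at most $\exp\{\kappa^2b(T)^2/\varrho^2\}$ translates of $\kappa b(T)\mathbb B_1+\varrho\mathbb B_2$. Here $\mathbb B_1$ and $\mathbb B_2$ are the unit $\ell_1$ and Euclidean balls.

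## A Proof of Theorem 3.1

Fix a model and omit its index. Write $z$ for $\mathbf z_{(m)}$ and use coordinates $\theta$ with $z'\theta=\mathbf x_{(m)}'\Theta$, so that $|\theta^*|\le K$. For $A\subset\{1,\dots,n\}$, let $\hat\theta_A$ be a QR estimator computed without the observations in $A$. Write $\hat\theta=\hat\theta_\emptyset$ and $\hat\theta_i=\hat\theta_{\{i\}}$. Define
$$H_A=\sup_{|u|=1}\sum_{j\in A}|z_j'u|.$$
Taking $c$ small ensures that $k+p\le L\le n$.

**Lemma A.1** *(a) If $\zeta_j$ are IID and centered, with $\|\zeta_j\|_r\le\Lambda\sqrt r$ for $2\le r\le p$, then $\|\sum_{j\le b}\zeta_j\|_p\le C\Lambda\sqrt{bp}$.*

*(b) $\|z\|_p\le C\sqrt{k+p}$. If $(\psi_j,z_j)$ are IID with $|\psi_j|\le1$ and $E\psi_jz_j=0$, then $\|\sum_{j\le b}\psi_jz_j\|_p\le C\sqrt{b(k+p)}$.*

*(c) $\|H_A\|_p\le C(\#A+k+p)$ and $\|n^{-1}\sum_i|z_i|\,\|_p\le C\sqrt k$.*

**Proof.** (a) Symmetrize and expand the $p$th power. Only even moments of order $r\le p$ remain. A standard normal variable has $L_r$ norm at least $\sqrt{r/e}$ for even $r$, so each moment is at most that of an $N(0,e\Lambda^2)$ variable. The bound follows from the Gaussian case.

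(b) Let $X$ be a random vector of dimension at most $k$, and let $\Gamma$ be an independent standard normal vector of the same dimension. Conditioning first on $X$ and then on $\Gamma$ gives
$$\|X\|_p\|\Gamma_1\|_p=\|\Gamma'X\|_p\le\|\Gamma\|_p\sup_{|u|=1}\|u'X\|_p.$$
Now $\|\Gamma\|_p\le\sqrt{k+p}$ and $\|\Gamma_1\|_p\ge\sqrt{p/e}$. Apply this to $X=z$ using A.2, and to $X=\sum_j\psi_jz_j$ using (a).

(c) Since $E|z'u|\le1$, (T1) and (b) give $\|H_A\|_p\le\#A+C\sqrt{\#A\,(k+p)}$. Minkowski's inequality gives $\|z\|_r\le K\sqrt{kr}$ for $2\le r\le p$. Applying (a) to $|z_i|-E|z_i|$ bounds the last norm by $\sqrt k+C\sqrt{kp/n}\le C\sqrt k$. ∎

Let $S(\theta)=\sum_{j=1}^n\rho_\tau(y_j-z_j'\theta)$. Its subgradients at $\theta$ are the vectors $-\sum_j\psi_jz_j$, where $\psi_j=\tau$ for a positive residual, $\psi_j=\tau-1$ for a negative residual, and $\psi_j\in[\tau-1,\tau]$ for a zero residual.

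Let $\gamma_1$ and $\gamma_2$ be subgradients at $\theta$ and $\theta+v$. Each observation contributes a nonnegative term to $(\gamma_2-\gamma_1)'v$. The term equals $|z_j'v|$ if the residual strictly changes sign. Hence
$$(\gamma_2-\gamma_1)'v\ge\sum_j|z_j'v|\,\mathbf 1\{y_j\text{ lies strictly between }z_j'\theta\text{ and }z_j'(\theta+v)\}.\tag{A.1}$$

**Lemma A.2** *There is a constant $r_0>0$ such that the following holds with probability at least $1-\delta/M$. For all $\theta$ with $|\theta-\theta^*|\le r_0$, all $v$, and all subgradients $\gamma_1$ at $\theta$ and $\gamma_2$ at $\theta+v$,*
$$|v|\wedge r_0\le C(|\gamma_2-\gamma_1|+L)/n.$$

**Proof.** Put $\nu=\sqrt{c_0/2}$ and $c_1=c_0^2/(128K^4)$. For a unit vector $u$, A.3 gives $E[g\,(z'u)^2\mathbf 1\{|z'u|\ge\nu\}]\ge c_0/2$. Since $E(z'u)^4\le16K^4$ and $g^2\le g$, the Cauchy–Schwarz inequality yields $E[g\,\mathbf 1\{|z'u|\ge\nu\}]\ge2c_1$.

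Let $r_0=s_0\sqrt{c_1}/2$. For $|\theta-\theta^*|\le r_0$, Chebyshev's inequality gives $P(|z'(\theta-\theta^*)|>s_0/2)\le c_1$. For $0<r\le r_0$, define
$$D(\theta,u,r)=\{(y,z):|z'u|\ge\nu,\ y\text{ lies strictly between }z'\theta\text{ and }z'(\theta+ru)\}.$$
Suppose $|z'u|\ge\nu$ and $|z'(\theta-\theta^*)|\le s_0/2$. The permitted values of $y$ then include an interval of length $\nu r\le s_0/2$ adjacent to $z'\theta$, on which the density is at least $g$. Thus $P(D(\theta,u,r))\ge c_1\nu r$.

Each such set is a Boolean combination of six half-spaces. By (T2), with probability at least $1-\delta/M$, every one of them contains at least $c_1\nu nr/2-CL$ observations. For $v\ne0$, take $u=v/|v|$ and $r=|v|\wedge r_0$. Each observation in $D(\theta,u,r)$ contributes at least $\nu|v|$ to (A.1). Therefore $|\gamma_2-\gamma_1|\ge\nu(c_1\nu nr/2-CL)$. ∎

**Proof of (i).** Let $\psi_j^*=\tau-\mathbf 1\{y_j<z_j'\theta^*\}$. Because $y$ has a conditional density, the population first-order condition is $E\psi_j^*z_j=0$. By Lemma A.1(b) and Markov's inequality, $|\sum_j\psi_j^*z_j|\le C\lambda\sqrt{nL}$ except with probability $\lambda^{-p}=\delta/M$.

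Apply Lemma A.2 with $\theta=\theta^*$, $\theta+v=\hat\theta$, $\gamma_1=-\sum_j\psi^*_jz_j$ and $\gamma_2=0$. We obtain $|\hat\theta-\theta^*|\wedge r_0\le C\lambda\sqrt{L/n}$. For small $c$ the right side is below $r_0$. This proves (i) and shows that $|\hat\theta-\theta^*|<r_0$.

**Proof of (ii).** Let $b=k+p$. Partition the sample into at most $n/b$ blocks $B$ with $b\le\#B\le2b$. For a constant $c_2>0$, Lemma A.1(c) gives
$$P\big(\max_BH_B>c_2n\big)\le\frac nb\Big(\frac{Cb}{c_2n}\Big)^p=\frac C{c_2}\Big(\frac{Cb}{c_2n}\Big)^{p-1}.$$
Since $b/n\le c\lambda^{-2}$ and $2(p-1)\ge p$, this is at most $\lambda^{-p}=\delta/M$ when $c$ is small enough relative to $c_2$.

At $\hat\theta_A$, the retained observations have a subgradient sum of zero. Hence $S$ has a subgradient $-\sum_{j\in A}\psi_jz_j$ there, of norm at most $H_A$. Apply Lemma A.2 with $\theta=\hat\theta$ and $\gamma_1=0$. Choose $c_2$, and then $c$, so that $C(c_2+c)<r_0$. Outside an event of probability $3\delta/M$, we then have
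$$|\hat\theta_A-\hat\theta|\le C(H_A+L)/n\quad\text{whenever }A\text{ is a block or a singleton.}\tag{A.2}$$
We bound $\Delta$ on this event in two ways.

First, $H_{\{i\}}=|z_i|$, so
$$\Delta\le Y_1:=\frac C{n^2}\sum_i|z_i|(|z_i|+L).$$
Lemma A.1(b)–(c) gives $\|Y_1\|_{p/2}\le C(b+\sqrt kL)/n\le C\sqrt k\,L/n$.

Second, for $i$ in block $B$, write
$$z_i'(\hat\theta_i-\hat\theta)=z_i'(\hat\theta_i-\hat\theta_B)+z_i'(\hat\theta_B-\hat\theta).$$
Let $u_i$ be the unit vector in the direction of $\hat\theta_i-\hat\theta_B$, or a fixed unit vector if this difference is zero. Neither estimator uses observation $i$. Thus $u_i$ is independent of $z_i$, and $\|z_i'u_i\|_p\le K\sqrt p$. By (A.2) and the triangle inequality, $|\hat\theta_i-\hat\theta_B|\le C(H_B+L)/n$. Also $\sum_{i\in B}|z_i'(\hat\theta_B-\hat\theta)|\le H_B|\hat\theta_B-\hat\theta|$. Consequently
$$\Delta\le Y_2:=\frac C{n^2}\sum_B(H_B+L)\Big(H_B+\sum_{i\in B}|z_i'u_i|\Big).$$
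The two factors have $L_p$ norms at most $CL$ and $Cb\sqrt p$. The Cauchy–Schwarz and Minkowski inequalities give $\|Y_2\|_{p/2}\le C\sqrt p\,L/n$.

Let $Y=Y_1$ if $k\le p$, and $Y=Y_2$ otherwise. Then $Y\le\lambda^2\|Y\|_{p/2}$ except with probability $\lambda^{-p}=\delta/M$. A union bound over the four exceptional events and the $M$ models completes the proof. ∎

## B Proof of Theorem 3.2 and Corollary 3.3

Let $R=C\lambda\sqrt{L/n}$ be the bound in Theorem 3.1(i). Let $\mathcal F$ be the convex hull of the functions $\mathbf z_{(m)}'\theta$ with $m\le M$ and $|\theta-\theta^*_{(m)}|\le R$. Define
$$Z=\sup_{f\in\mathcal F}\big|(P_n-P)\{\rho_\tau(y-f)-\rho_\tau(y)\}\big|.$$
Taking a convex hull does not increase the supremum of the absolute value of a linear functional. Hence (T1) and Lemma A.1 give
$$\|Z\|_p\le\frac4n\Big\|\max_m\Big\{\Big|\sum_i\sigma_i\mathbf z_{i(m)}'\theta^*_{(m)}\Big|+R\Big|\sum_i\sigma_i\mathbf z_{i(m)}\Big|\Big\}\Big\|_p\le CM^{1/p}\Big\{\sqrt{\frac pn}+R\sqrt{\frac Ln}\Big\}.$$
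By Markov's inequality, with probability at least $1-\delta$,
$$Z\le C\{\lambda\sqrt{p/n}+\lambda^2L/n\}.\tag{B.1}$$

On the event of Theorem 3.1, every averaged predictor belongs to $\mathcal F$. So for all $\mathbf w$,
$$|Q_n(\mathbf w)-FPE_n(\mathbf w)-(P_n-P)\rho_\tau(y)|\le Z.$$
Since $\rho_\tau$ is 1-Lipschitz, we also have $|CV_n(\mathbf w)-Q_n(\mathbf w)|\le\max_m\Delta_m$. The term $(P_n-P)\rho_\tau(y)$ does not depend on $\mathbf w$. Therefore
$$\mathcal R_n(\tilde{\mathbf w})\le2Z,\qquad\mathcal R_n(\hat{\mathbf w})\le2Z+2\max_m\Delta_m.\tag{B.2}$$
Theorem 3.2 follows from (B.1), (B.2) and Theorem 3.1(ii).

For the corollary, fix $\delta$. In case (i), let $p$ be the smallest even integer at least $\max\{4,\log(M/\delta)\}$. Then $\lambda\le e$, $p=O(\log M)$ and $L/n=O(r_n)$. In case (ii), $r_n\to0$ implies $\log M=O(\log n)=O(k\log(en/k))$, so $\lambda^2L/n=O(r_n)$. In both cases Theorem 3.2 applies for large $n$ and gives $\mathcal R_n(\hat{\mathbf w})=O_P(r_n)$. Dividing by $\inf_{\mathcal W}FPE_n\ge E\rho_\tau(\varepsilon)$, or by $\xi_n$, gives (2.1) and (2.2). ∎

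## C Proof of Theorem 3.4

Put
$$q=\lceil n^{a/4}\rceil,\qquad t=qk\log n+\log M,\qquad h=t/n.$$
By (3.1) and $k\le n^{2/3-a}$,
$$h\sqrt{k/\log n}\to0.\tag{C.1}$$
Since $k\ge n^a$, it follows that $qh\to0$. For large $n$ we also have $q^2\le t$.

Take $\delta=e^{-t}$, and let $p$ be the smallest even integer at least $2t$. Then $\lambda\le e$ and $L\le Ct=o(n)$, so Appendices A and B apply. In particular $Z=o_P(1)$. By (B.2) and (C.1), it suffices to show that $\max_m\Delta_m\le Ch\sqrt{k/\log n}$ with probability tending to one.

A.2($\infty$) gives $\|\,|z|_\infty\|_r\le C\sqrt{r\log n}$ for $r\ge2$. Use this bound, Lemma A.1, Markov's inequality, and $nMe^{-p}\to0$. With probability tending to one, for all models,
$$\max_i|z_i|\le C\sqrt t,\quad\frac1n\sum_i|z_i|\le C\sqrt k,\quad\frac1n\sum_i|z_i|_\infty\le C\sqrt{\log n},\quad H_{\{1,\dots,n\}}\le Cn.\tag{C.2}$$
Write $v_i=\hat\theta_i-\hat\theta$. By Theorem 3.1(i), (A.2) and (C.2), we may also assume that $|\hat\theta-\theta^*|\le C\sqrt h$ and $\max_i|v_i|\le Ch$.

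For a vector $\theta$ and a set $T$ of at most $q$ vectors, define
$$D(\theta,T)=\bigcup_{v\in T}\{(y,z):|z'v|>h,\ y\text{ lies strictly between }z'\theta\text{ and }z'(\theta+v)\}.$$
These sets are Boolean combinations of $6q$ half-spaces. By (T2), with probability tending to one, $P(D)\le2P_n(D)+Ch$ for all such sets and all models. We work on the intersection of these events and fix a model.

*Step 1: any $q$ displacements have a small expected maximum.* Let $T$ consist of at most $q$ of the $v_i$. Apply (A.1) at $\hat\theta$ and $\hat\theta_i$, with $\gamma_1=0$ and $|\gamma_2|\le|z_i|$. Its left side is at most $|z_i||v_i|\le Ch\sqrt t$. Hence at most $C\sqrt t$ observations belong to $D(\hat\theta,\{v_i\})$. It follows that $P_n(D(\hat\theta,T))\le Cq\sqrt t/n\le Ch$, and so $P(D(\hat\theta,T))\le Ch$.

Hold the sample fixed, let $z$ be a new regressor, and put
$$V=\max_{v\in T}|z'v|,\qquad\Omega=\{V\le s_0/2,\ |z'(\hat\theta-\theta^*)|\le s_0/2\}.$$
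By A.4(ii), $P(D(\hat\theta,T))\ge c_0E[V\mathbf 1_\Omega\mathbf 1\{V>h\}]$. Moreover $EV^2\le Cqh^2$ and $P(\Omega^c)\le C(qh^2+h)$. Since $qh\to0$,
$$EV\le h+Ch+\{EV^2\,P(\Omega^c)\}^{1/2}\le Ch.$$

By A.4(i), multiplying $z$ by an independent random sign gives a vector distributed as $(\sigma_l|z^{(l)}|)_l$, where $z^{(l)}$ is coordinate $l$. The fourth-moment bound and Hölder's inequality give $E|z^{(l)}|\ge1/(4K^2)$. Jensen's inequality, conditional on the signs, gives
$$EV\ge E\max_{v\in T}\Big|\sum_l\sigma_l\,E|z^{(l)}|\,v^{(l)}\Big|\ge\frac{b(T)}{4K^2}.$$
The last step holds because the middle expression is convex and even in each coefficient $E|z^{(l)}|$, and hence nondecreasing in it. Thus $b(T)\le C_1h$ for a constant $C_1$.

*Step 2: covering the displacements.* Let
$$\mathbb D=\kappa C_1h\,\mathbb B_1+\frac{2\kappa C_1h}{\sqrt{\log q}}\,\mathbb B_2.$$
By (T3), any $q$ of the $v_i$ are covered by at most $q^{1/4}<q$ translates of $\mathbb D$. Two of them therefore differ by an element of $2\mathbb D$.

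Choose a maximal subset $T_0\subset\{v_1,\dots,v_n\}$ whose pairwise differences lie outside $2\mathbb D$. Then $\#T_0<q$, and every $v_i$ belongs to $T_0+2\mathbb D$. Hence
$$|z_i'v_i|\le\sum_{v\in T_0}|z_i'v|+Ch|z_i|_\infty+\frac{Ch}{\sqrt{\log q}}|z_i|.$$
Averaging over $i$ and using (C.2),
$$\Delta\le Ch\Big\{q+\sqrt{\log n}+\sqrt{k/\log q}\Big\}\le Ch\sqrt{k/\log n},$$
because $k\ge n^a$ and $\log q\ge(a/4)\log n$. ∎

## D Proof of Theorem 3.5

Here $C$ denotes absolute constants, and $n$ is large. Put
$$\eta=10^{-4},\qquad d=\frac1{\eta k},\qquad h=\frac5\eta\sqrt{\frac{\log n}k},\qquad\pi=\frac{28k}n.$$
Then $2d<h\to0$ and $\pi\to0$.

*Step 1: the design.* Let $G$ equal $1,2,3$ with probabilities $2/7,3/7,2/7$. If $G\in\{1,2\}$, let $y$ be uniform on $[1,1+\eta]$. If $G=3$, let $y$ have the distribution
$$(1-\pi)\,U[-\eta^2,\eta]+\pi\,U[d,(1+\eta)d],$$
which is supported in $[-\eta^2,\eta]$.

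Model 1 has the single regressor $\mathbf 1\{G=1\}$. Model 2 has the single regressor $\mathbf 1\{G\ne1\}$. For $m\ge3$, model $m$ has the $k$ regressors $\mathbf 1\{G=3\}X_{(m)}$. The $X_{(m)}$ are IID and independent of $(G,y)$. Each is

- zero, with probability $\eta$;
- uniform on the signed coordinate vectors $\{\pm e_1,\dots,\pm e_k\}$, with probability $\eta$;
- uniform on $\{-1,1\}^k$, with probability $1-2\eta$, in which case we call it *dense*.

The pseudo-true coefficients are $1+\eta/2$ in model 1, $1+\eta/6$ in model 2, and, by symmetry, zero in the others. For $m\ge3$, $\Sigma_{(m)}$ is a multiple of the identity, with multiplier at least $1/4$. Khintchine's inequality shows that A.1 and A.2($\infty$) hold with $K=2$. A.3 and A.4 hold with $c_0=1$ and $s_0=\eta^2$.

Given $\mathbf x$, the law of $y$ depends only on $G$. Its density is at most $1/\eta+28k^2/n$, and $E|\varepsilon|\ge(5/7)(\eta/4)$. If $\log M=o(n)$, Theorem 3.2 with $p$ chosen as in Corollary 3.3(i) gives $\mathcal R_n(\tilde{\mathbf w})=o_P(1)$.

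Call $\{(G_i,y_i)\}_{i=1}^n$ the base sample. By Chebyshev's inequality, it has the following properties with probability tending to one:

- the group frequencies are within $n^{-1/4}$ of their probabilities;
- at least $4k$ observations in group 3 have $y_i\in[d,(1+\eta)d]$;
- at most $C(nh+k)=o(n)$ observations in group 3 have $|y_i|\le h$;
- at most $\eta n$ observations have $y_i<0$.

Condition on such a base sample. All full-sample and leave-one-out coefficients of models 1 and 2 then lie in $[1,1+\eta]$.

Partition group 3 into three sets. The set $W$ contains $4k$ observations with $y_i\in[d,(1+\eta)d]$. The set $N$ contains the other observations with $|y_i|\le h$. The set $F$ contains the rest. If $\#F$ is odd, move one of its elements to $N$. Then $\#F\ge n/4$, and $|y_i|>h$ on $F$. Let $s_i$ be the sign of $y_i$.

Fix an assignment to $W$ of the vectors $\pm e_l$ in which each of these $2k$ vectors occurs twice. For a dense $X_i$, define $v_i\in\mathbb R^k$ as follows. Its $l$th coordinate is $-s_iX_i^{(l)}$ times the smaller of the two responses in $W$ assigned the vector $-s_iX_i^{(l)}e_l$. Thus each coordinate of $v_i$ has absolute value in $[d,(1+\eta)d]$.

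*Step 2: a rare event occurs for some model.* For $m\ge3$, write $X_i=X_{i(m)}$, and let $\mathcal A_m$ be the event that:

(a) $X_i=0$ on $N$, and the $X_i$ on $W$ follow the fixed assignment;

(b) $\sum_{i\in F}s_iX_i=0$;

(c) at most $3\eta n$ of the $X_i$, $i\in F$, are not dense;

(d) $|X_j'v_i|<h$ for all distinct $i,j\in F$ with $X_i$ dense.

Condition (a) has probability $\eta^{\#N}(\eta/2k)^{4k}$ and is independent of (b)–(d).

The $s_iX_i$ are IID symmetric vectors in $\mathbb Z^k$. Let $U_r$ be a sum of $r$ of them. For even $r$, split the sum into halves and apply the Cauchy–Schwarz inequality to obtain $P(U_r=x)\le P(U_r=0)$ for all $x$. Since $U_{\#F}$ takes at most $(2n+1)^k$ values, (b) has probability at least $(2n+1)^{-k}$.

By Hoeffding's inequality, the probability that (c) fails given (b) is at most $(2n+1)^k\exp(-\eta^2n/2)$. This tends to zero because $k\log n=o(n)$.

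For (d), note that for every $x$,
$$P(U_{\#F-2}=x)\le P(U_{\#F-2}=0)\le\eta^{-2}P(U_{\#F}=0).$$
Hence, given (b), the law of any pair $(X_i,X_j)$ in $F$ is at most $\eta^{-2}$ times its unconditional law. If $X_j$ is not dense, then $|X_j'v_i|\le2d<h$. If it is dense, Hoeffding's inequality and $|v_i|^2\le4kd^2$ give the unconditional bound $2\exp\{-h^2/(8kd^2)\}=2n^{-25/8}$ for $|X_j'v_i|\ge h$. So (d) fails given (b) with probability at most $2\eta^{-2}n^{-9/8}\to0$.

Altogether, $P(\mathcal A_m\mid\text{base sample})\ge\exp\{-C(nh+k\log n)\}$. These events are conditionally independent across $m$. For large enough $C_0$, (3.2) ensures that some $\mathcal A_m$ occurs with probability tending to one. Fix such an $m$.

*Step 3: the leave-one-out predictions of model $m$.* For $i\notin W\cup F$ the regressor is zero, and so is the prediction. Let $i\in W\cup F$. We have
$$|y_j-X_j'\theta|=|y_j|-s_jX_j'\theta+2(s_jX_j'\theta-|y_j|)_+,\qquad\sum_{j\in W\cup F}s_jX_j=0.$$
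So, up to an additive constant, the sum of absolute residuals without observation $i$ equals
$$\Psi_i(\theta)+2\sum_{j\in F\setminus\{i\}}(s_jX_j'\theta-|y_j|)_+,\tag{D.1}$$
where
$$\Psi_i(\theta)=s_iX_i'\theta+2\sum_{j\in W\setminus\{i\}}(X_j'\theta-y_j)_+.$$

The function $\Psi_i$ is a sum of functions of single coordinates. In each coordinate, the linear term has slope $0$ or $\pm1$. On each side of the origin there is at least one hinge of slope 2, and all hinges lie at distances in $[d,(1+\eta)d]$. Thus every minimizer of $\Psi_i$ satisfies $|\theta|_\infty\le(1+\eta)d$.

If $X_i$ is dense, the unique minimizer of $\Psi_i$ is $v_i$, and the sum over $F$ in (D.1) vanishes there by (d). Otherwise $\Psi_i$ has a minimizer with at most one nonzero coordinate, at which that sum vanishes because $2d<h$. The sum is always nonnegative. In either case, therefore, every minimizer of (D.1) minimizes $\Psi_i$. We conclude that
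$$-s_iX_i'\hat\Theta_{i(m)}\in\Big[\frac1\eta,\frac{1+\eta}\eta\Big]\quad\text{if }X_i\text{ is dense},\qquad|X_i'\hat\Theta_{i(m)}|\le2d\quad\text{otherwise}.\tag{D.2}$$

*Step 4: the jackknife gives model 1 almost no weight.* Let $\mathbf w^\circ$ put weight $1-\eta$ on model 2 and weight $\eta$ on model $m$. Its absolute leave-one-out errors are at most $1+\eta$ in group 1 and at most $2\eta$ in group 2.

For a dense observation in $F$ with $y_i>0$, (D.2) places the averaged prediction in $[-2\eta,0]$, so the error is at most $3\eta$. There are at most $4\eta n+o(n)$ other observations in group 3, and each has error at most 3. Hence
$$2CV_n(\mathbf w^\circ)\le\tfrac27+14\eta+o(1)\le\tfrac27+15\eta.$$

Now take any $\mathbf w\in\mathcal W$. Models $3,\dots,M$ predict zero in groups 1 and 2. Discarding the errors in group 3 and using $w_2\le1-w_1$ gives
$$2CV_n(\mathbf w)\ge\tfrac27\{1-(1+\eta)w_1\}+\tfrac37\{1-(1+\eta)w_2\}-o(1)\ge\tfrac27+\tfrac17w_1-\eta,$$
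where the $o(1)$ term is uniform in $\mathbf w$. Since $CV_n(\hat{\mathbf w})\le CV_n(\mathbf w^\circ)$, we obtain $\hat w_1\le112\eta$.

*Step 5: the prediction error.* For a new observation in group 3, the predictions of models $3,\dots,M$ have conditional mean zero. By Jensen's inequality, the expected absolute error in that group is at least $w_2-\eta$. Hence
$$2FPE_n(\mathbf w)\ge\tfrac27\{1-(1+\eta)w_1\}+\tfrac37\{1-(1+\eta)w_2\}+\tfrac27(w_2-\eta)\ge\tfrac47-\tfrac17w_1-\eta.$$
It follows that $2FPE_n(\hat{\mathbf w})\ge4/7-17\eta$.

Model 1 has absolute error at most $\eta$ in groups 1 and 3, and at most $1+\eta$ in group 2. So $2FPE_n(\mathbf w^{(1)})\le3/7+\eta$. With $\eta=10^{-4}$, the ratio of the two bounds exceeds $1.3$. ∎

## References

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics 9, 323–375.

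Bousquet, O., Klochkov, Y., Zhivotovskiy, N., 2020. Sharper bounds for uniformly stable algorithms. Proceedings of the 33rd Conference on Learning Theory.

Feldman, V., Vondrák, J., 2019. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. Proceedings of the 32nd Conference on Learning Theory.

Gu, D., Liu, Q., Zhang, X., 2025. Model averaging under flexible loss functions. arXiv:2501.09924.

Hansen, B. E., 2007. Least squares model averaging. Econometrica 75, 1175–1189.

Hansen, B. E., Racine, J. S., 2012. Jackknife model averaging. Journal of Econometrics 167, 38–46.

Kearns, M., Ron, D., 1999. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. Neural Computation 11, 1427–1453.

Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

Kohavi, R., 1995. A study of cross-validation and bootstrap for accuracy estimation and model selection. Proceedings of the 14th International Joint Conference on Artificial Intelligence.

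Koltchinskii, V., Mendelson, S., 2015. Bounding the smallest singular value of a random matrix without concentration. International Mathematics Research Notices 2015, 12991–13008.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

Lee, J. H., Shin, Y., 2023. Complete subset averaging for quantile regressions. Econometric Theory 39, 146–188.

Lu, X., Su, L., 2015. Jackknife model averaging for quantile regressions. Journal of Econometrics 188, 40–58. Theorem numbers refer to SMU Economics and Statistics Working Paper 11-2014.

Tsybakov, A. B., 2003. Optimal rates of aggregation. In Learning Theory and Kernel Machines, 303–313. Springer, Berlin.

Wan, Z., Fang, F., Jiang, B., 2025. High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Wang, M., Zhang, X., Wan, A. T. K., You, K., Zou, G., 2023. Jackknife model averaging for high-dimensional quantile regression. Biometrics 79, 178–189.

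Xu, W., Zhang, X., Chiou, J.-M., Sun, Y., 2023. Functional data-driven quantile model averaging with application to cryptocurrencies. arXiv:2310.01970.

Yu, D., Zhang, X., Liang, H., 2024. Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.
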